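# Almost every excitatory linear Poisson circuit is locally stable under some STDP window, given synaptic latency and self-depression

Claude

*Autonomous unpublished manuscript*

## Abstract

Spike timing dependent plasticity (STDP) applies one function of the spike lag, the window, to every synapse of a network. We ask which connectivity matrices can be made stable by choosing this function. We study slow learning among $N$ identical excitatory linear Poisson neurons, with constant input, double exponential currents, and weights away from their bounds. If synapses have a positive latency and undergo linear self-depression, we prove that almost every subcritical weight matrix is a locally exponentially stable fixed point for some window. This window can be obtained from any given one by a smooth modification, unrestricted in sign and amplitude, on an arbitrarily short interval of lags. Without latency, the matrices that can be stabilized in this sense form a set of dimension at most $5N$. Without self-depression they form a null set when $N\ge3$. Thus for $N\ge7$ the two ingredients are individually necessary and jointly sufficient.

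## Author Summary

A circuit of $N$ neurons has $N(N-1)$ synaptic weights, but all its synapses may obey the same plasticity rule. One might expect such a rule to maintain only regular structures, like chains and assemblies. We show, in a standard model of slow plasticity among excitatory neurons, that a suitable rule can protect almost any pattern of graded weights against small perturbations, with no instructive input. It suffices that synapses transmit with a delay and weaken in proportion to their size. The rule depends on the pattern and may be finely tuned, so the result concerns what spike timing can encode in principle.

## Introduction

In a recurrent network, the change in each synapse depends on the entire connectivity. Ravid Tannenbaum and Burak [1] made this dependence explicit for linear Poisson neurons. Building on exact formulas for spike correlations [2,3], they wrote the synaptic drift as a sum over structural motifs. The motif coefficients are all fixed by the STDP window and the synaptic current. By adjusting the window, the synaptic latency and the rate of self-depression, they obtained synfire chains and assemblies without structured input.

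Other theories of recurrent plasticity also start from a family of rules and determine the resulting structure. They treat firing rate equilibria [4,5], motif statistics [6], assemblies [7–9], and patterns of inhibition [10]. General target weights have been studied for a single neuron that receives a teaching signal [11].

The results of [1] raise the inverse question. Which circuits can be maintained by *some* window, without a teacher? And do latency and self-depression only move the network between parameter regimes, or do they change what is possible at all? To our knowledge, neither question has been answered.

Our first goal is to show that, with both ingredients, almost every subcritical excitatory circuit is locally exponentially stable under the slow dynamics generated by some window. Our second goal is to show that, for seven or more neurons, removing either ingredient changes "almost every" to "almost no". Both results include motifs of all orders and concern weights away from their bounds.

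## Results

### The drift depends on the window through pairs of eigenvalues

A *circuit* is a real $N\times N$ matrix $W$ with zero diagonal, positive off-diagonal entries, and spectral radius below one. "Almost every" refers to Lebesgue measure on the $N(N-1)$ weights. All neurons receive the same constant input, which we set to one by the choice of time unit. The rates are $r=(I-W)^{-1}\mathbf 1$, and $D=\operatorname{diag}(r)$.

As in [1], the synaptic current $a(t)$ is a normalized double exponential with latency $d\ge0$. Its Fourier transform is

$$\tilde a(\omega)=\frac{e^{-i\omega d}}{h(i\omega)},\qquad h(z)=(1+\tau_1z)(1+\tau_2z),\qquad \tau_1,\tau_2>0 .$$

A *window* is a bounded integrable real function $F$. Put $\check a(t)=a(-t)$ and $c_{\alpha\beta}=a^{*\alpha}*\check a^{*\beta}$. The motif coefficients are $f_{\alpha\beta}=\int Fc_{\alpha\beta}$, and $f_0=\int F$. We set $f_{00}=0$, since this term would affect only the diagonal. The slow learning dynamics of [1], for an excitatory network, are

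$$\dot W=X_F(W)=P\Big[f_0rr^T+\sum_{\alpha,\beta\ge0}f_{\alpha\beta}W^\alpha D(W^T)^\beta+\gamma\mathbf 1\mathbf 1^T\Big]-\mu W. \tag{1}$$

Here $P$ deletes the diagonal, $\mu\ge0$ is the rate of self-depression, and $\gamma$ is an optional constant growth rate. We consider circuits near which the hard bounds and the heterosynaptic competition of [1] are inactive.

We say that $F$ *stabilizes* $W$ if $X_F(W)=0$ and all eigenvalues of the Jacobian of $X_F$ at $W$ have negative real part. This is equivalent to local exponential stability.

The generating function $\varphi_F(x,y)=\sum f_{\alpha\beta}x^\alpha y^\beta$ is holomorphic for $|x|,|y|<1$. If $W$ has distinct eigenvalues $\lambda_i$ with spectral projectors $E_i$, the motif sum in Eq. 1 equals

$$\sum_{i,j}\varphi_F(\lambda_i,\lambda_j)\,E_iDE_j^T. \tag{2}$$

Stabilization therefore depends only on $f_0$ and on the values and first derivatives of $\varphi_F$ at the $N^2$ pairs of eigenvalues.

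### Latency and self-depression suffice to stabilize almost every circuit

**Theorem 1.** *Let $N\ge2$, $d>0$ and $\mu>0$. For $\gamma=0$, and for all but finitely many other values of $\gamma$, almost every circuit $W$ has the following property.*

*For every window $F_0$, every nonempty open interval $J$ and every $\sigma>0$, there is a smooth function $F_1$, compactly supported in $J$, such that $F_0+F_1$ stabilizes $W$ and all eigenvalues of the Jacobian have real part below $-\sigma$.*

*More generally, for each $m$ and almost every $m$-tuple of circuits, one such $F_1$ does this for all $m$ circuits at once.*

The interval $J$ need not grow with $N$ or $m$. The proof has two parts (*Methods*).

**Latency makes the required data independent.** We call data on $\mathbb C^2$ *conjugation symmetric* if conjugate points carry conjugate values.

**Proposition 1.** *Let $d>0$. There is a countable set $\mathcal C\subset\mathbb C$ with the following property. Let $S$ be a finite, conjugation invariant set of points $(x,y)$ with $|x|,|y|<1$ and $xy\notin\mathcal C$. Suppose that at most two points of $S$ share any value of $xy$. Then, for any nonempty open interval $J$, a real $F\in C_c^\infty(J)$ can realize any real $f_0$ together with any conjugation symmetric values of $\varphi_F,\partial_x\varphi_F,\partial_y\varphi_F$ on $S$.*

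**The eigenvalues provide enough feedback.** For almost every circuit, the values of $\varphi_F$ in Eq. 2 can be chosen to produce a fixed point. Stability is harder. The derivatives of $\varphi_F$ act only through changes in the eigenvalues, of which $N-1$ are independent. They have no direct effect on the remaining $(N-1)^2$ directions in weight space. We show that, with self-depression, perturbations in these directions go on to move the eigenvalues, and can then be corrected.

**Proposition 2.** *Let $N,\mu,\gamma$ be as in Theorem 1. For almost every circuit $W$ and every $\sigma>0$, there are conjugation symmetric values of $\varphi,\partial_x\varphi,\partial_y\varphi$ at the eigenvalue pairs with the following property. Any window that has these data and $f_0=0$ stabilizes $W$, with all eigenvalues of the Jacobian in $\operatorname{Re}s<-\sigma$.*

### Both ingredients are necessary

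**Theorem 2.** *Fix the parameters of the model, with $\gamma$ arbitrary. Let $\mathcal S$ be the set of circuits stabilized by at least one window.*

*(a) If $d=0$, then $\mathcal S$ has Hausdorff dimension at most $5N$.*

*(b) If $\mu=0$, then for almost every circuit $W$, and every window with $X_F(W)=0$, the Jacobian has a kernel of dimension at least $(N-1)(N-2)/2$. In particular, $\mathcal S$ is a null set for $N\ge3$.*

Since $5N<N(N-1)$ for $N\ge7$, the two theorems give a dichotomy.

**Corollary.** *Let $N\ge7$ and $\gamma=0$. If $d>0$ and $\mu>0$, almost every circuit is stabilized by some window. Otherwise almost no circuit is.*

## Discussion

Given latency and self-depression, the use of a common pair-based rule excludes almost no graded excitatory circuit from being locally stable. Structural predictions in this model must therefore come from restrictions on the window, or from the way stable states are reached.

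**Relation to earlier work.** In [1], latency changes the relative sizes of low order motifs. We find that any positive latency also raises the dimension of the set of stabilizable circuits from at most $5N$ to $N(N-1)$. This is compatible with the chains obtained in [1] at zero latency. Their weights sit at the hard bounds, where the drift need not vanish. Theorem 2b is related to the manifolds of fixed points found in rate-based approximations [4,5], but it holds for every window and includes all motifs.

**Self-depression and the first order motif.** Self-depression was introduced in [1] to offset the motif $\{1,0\}$, whose contribution is $f_{10}WD$. The difference between $W$ and $WD$ matters here. A decay term $-\mu WD$ could be absorbed into $\varphi_F$, and the proof of Theorem 2b would still apply. Theorem 1 thus relies on the unequal rates that the circuit itself generates. It does not cover the balanced inhibition used in the simulations of [1], which equalizes the rates.

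**Scope.** We do not estimate basins of attraction, or claim that the target emerges from random initial weights. We give no bound on the amplitude or oscillation of $F_1$, and the window need not be Hebbian on $J$. It remains open which circuits can be stabilized under such constraints, or maintained against spiking noise at a given learning rate.

## Methods

### Notation and generic properties

Let $\mathcal W$ be the space of complex $N\times N$ matrices with zero diagonal. Transposition never includes conjugation. A property is *generic* if it holds outside the zero set of a nonzero polynomial. It then holds almost everywhere on any real form of the parameter space.

By Chevalley's theorem, a set defined by polynomial equations, logical connectives and quantifiers over $\mathbb C$ is constructible. If such a set has nonempty Euclidean interior, membership in it is generic. The properties in Lemmas 1, 3 and 4 can be defined in this way, because one can quantify over eigenvalues and eigenvectors, and the derivatives of the $E_i$ are rational in these. The properties are also open, so one complex example proves that each is generic.

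For $W$ with distinct eigenvalues, none equal to one, write $E_i=v_iu_i^T$ with $u_i^Tv_j=\delta_{ij}$. Define

$$g_{ij}=u_i^TDu_j,\qquad B_{ij}=P(v_iv_j^T),\qquad \ell_i(\xi)=u_i^T\xi v_i\quad(\xi\in\mathcal W).$$

Thus $P(E_iDE_j^T)=g_{ij}B_{ij}$, and the $B_{ij}$ span $\mathcal W$. The form $\ell_i$ is the differential of $\lambda_i$. Since the trace vanishes, $\ell=(\ell_i)$ takes values in $Z=\{z\in\mathbb C^N:\sum z_i=0\}$.

We call such a $W$ *regular* if all $g_{ij}\ne0$ and $\ell$ is onto $Z$. Then $\mathcal K=\ker\ell$ has dimension $(N-1)^2$. For $0\ne\nu\in Z$ and an array $\theta$, define $\Theta:Z\to\mathcal W$ by

$$\Theta z=\sum_{i\ne j}\theta_{ij}(\nu_jz_i-\nu_iz_j)B_{ij}. \tag{3}$$

Since $\Theta\nu=0$, its rank is at most $N-2$.

**Lemma 1.** *A generic $W$ is regular and satisfies:*

**(P1)** *For generic $\nu$, every linear map $Z\to Z$ that annihilates $\nu$ equals $\ell\Theta$ for some $\theta$.*

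*Proof.* Let $\zeta=e^{2\pi i/N}$. Choose $s_1,\dots,s_N>0$ such that all the sums $\sum_a s_a^{\pm2}\zeta^{ka}$ are nonzero. Let $W$ be $\varepsilon$ times the cyclic shift, conjugated by $\operatorname{diag}(s_a)$. Then
$$v_j=(s_a\zeta^{ja})_a,\qquad u_j=N^{-1}(s_a^{-1}\zeta^{-ja})_a .$$
All $v_i^Tv_j$ are nonzero. So are all $g_{ij}$ for small $\varepsilon$, because $D\to I$. Every diagonal entry of $E_k$ is $1/N$, which gives

$$\ell(B_{ij})=(v_i^Tv_j)\,(e_i-\mathbf 1/N).$$

Hence $\ell$ is onto. If $\nu_i\ne0$, the forms $\nu_jz_i-\nu_iz_j$, $j\ne i$, span all forms that vanish at $\nu$. This gives (P1). It is open because it says that $\theta\mapsto\ell\Theta$ attains its maximal possible rank. ∎

### The correlation time course: proof of Proposition 1

For $|x|,|y|<1$ put $\rho_x=\sum_{\alpha\ge0}x^\alpha a^{*\alpha}$, with $a^{*0}=\delta$, and put $c(\cdot\,;x,y)=\rho_x*\check\rho_y$. Shrink $J$ so that it lies in one interval $J_k=(kd,(k+1)d)$, $k\in\mathbb Z$. For $F$ supported in $J$ we have $\varphi_F=\int Fc$.

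It suffices to show that the constant function and the functions $c,\partial_xc,\partial_yc$ at the points of $S$ are linearly independent on $J$. A complex $F$ then realizes any data, and its real part realizes the same data if they are conjugation symmetric.

**An explicit formula.** We combine a forward and a backward delay equation, a standard device for covariances of delay systems [12,13]. Since $h(\partial)a=\delta(\cdot-d)$ and $(\delta-xa)*c=\check\rho_y$, and by the reflected identities,

$$h(\partial)c(t)=x\,c(t-d)\quad(t>0),\qquad h(-\partial)c(t)=y\,c(t+d)\quad(t<0). \tag{4}$$

Let $H(z)=h(z)h(-z)$ and $w=xy$. Applying $H(\partial)$ to the identity $(\delta-w\,a*\check a)*c=\rho_x+\check\rho_y-\delta$ gives

$$(H(\partial)-w)c=H(\partial)(\rho_x+\check\rho_y-\delta). \tag{5}$$

On $J_k$ only finitely many terms on the right are nonzero. They lie in the finite dimensional space $\mathcal E_k$ of exponential polynomials annihilated by a fixed power of $H(\partial)$.

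Assume that $w\ne0$ and that $H(z)=w$ has four distinct roots. Then $H(\partial)-w$ is invertible on $\mathcal E_k$, so on $J_k$

$$c(t)\equiv\sum_{H(z)=w}R_k(z)e^{zt}\pmod{\mathcal E_k}.$$

Put $\xi_z=h(z)e^{zd}$. Both parts of Eq. 4 give $R_{k+1}=(x/\xi_z)R_k$, which therefore holds for all $k$. On $(-d,d)$, Eq. 5 reads $(H(\partial)-w)(c-\delta)=w\delta$. The causal Green function then gives $R_0-R_{-1}=w/H'(z)$. Hence $x\ne\xi_z$ and

$$R_k(z)=\frac{w\,\xi_z^{-k}}{H'(z)}\cdot\frac{x^{k+1}}{x-\xi_z}. \tag{6}$$

**The exceptional set.** Suppose that $\xi_z=\xi_{z'}$ identically for two distinct local branches $z(w),z'(w)$. Then both $z-z'$ and $e^{(z-z')d}$ are algebraic functions of $w$. As $d>0$, the difference $z-z'$ must be constant. This makes the polynomial $H$ periodic, which is impossible.

The four numbers $\xi_z$ are therefore distinct outside a countable set of $w$. Let $\mathcal C$ consist of this set, zero, and the critical values of $H$.

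**Independence.** Use $(x,w)$ as coordinates, and consider a linear relation on $J$ among $1$ and the functions $c,\partial_xc,\partial_wc$. Different values of $w$ give disjoint sets of exponents $z$. These exponents differ from the roots of $H$, and from zero because $H(0)=1$. We may thus treat one value of $w$ at a time. Let $x_l$ be the at most two corresponding values of $x$.

Terms $te^{zt}$ arise only from $\partial_wc$, through $dz/dw=1/H'(z)\neq0$. By Eq. 6, the coefficients $p_l$ of the functions $\partial_wc$ satisfy $\sum_l p_lx_l^{k+1}/(x_l-\xi)=0$ at four distinct values of $\xi$. Hence all $p_l=0$.

The terms $e^{zt}$ now give

$$\sum_l(p_l'+p_l''\partial_x)\frac{x^{k+1}}{x-\xi}\Big|_{x=x_l}=0$$

at the same four values, where $p_l',p_l''$ are the coefficients of $c,\partial_xc$. As a rational function of $\xi$, the left side has a numerator of degree at most three, so it vanishes identically. Its double poles give $p_l''=0$, and its simple poles then give $p_l'=0$. The coefficient of the constant function must vanish as well. ∎

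### Reduction to a single feedback signal

Let $W$ be regular and let $Q$ be any diagonal matrix. Take $f_0=0$ and prescribe

$$\varphi(\lambda_i,\lambda_j)=\varphi_{ij}:=u_i^T(\mu W-\gamma\mathbf 1\mathbf 1^T+Q)u_j/g_{ij}. \tag{7}$$

The sum in Eq. 2 is then $\mu W-\gamma\mathbf 1\mathbf 1^T+Q$, so $W$ is a fixed point. Let $A$ be the derivative at $W$ of $P\sum\varphi_{ij}E_iDE_j^T-\mu W$, with the numbers $\varphi_{ij}$ held fixed. The full Jacobian is

$$A+\sum_{i,j}g_{ij}B_{ij}\big[\partial_x\varphi(\lambda_i,\lambda_j)\,\ell_i+\partial_y\varphi(\lambda_i,\lambda_j)\,\ell_j\big]. \tag{8}$$

Each $B_{ij}$ can respond only to two eigenvalues. We use a large multiple of $\Theta\ell$ to lock all eigenvalue changes to the direction $\nu$, after which every $B_{ij}$ has access to the same signal. The tools are high gain feedback [14] and pole placement [15]. Reduction to one channel is also a classical strategy in decentralized control [16].

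We need the following condition on $(W,Q,\nu,\theta)$.

**(P2)** *$\Theta$ has rank $N-2$, $\mathcal K\cap\operatorname{im}\Theta=0$, and there are no $s\in\mathbb C$ and $0\ne\xi\in\mathcal K$ with $(s-A)\xi\in\operatorname{im}\Theta$.*

The last two requirements say that the pencil $s-A:\mathcal K\to\mathcal W/\operatorname{im}\Theta$ is injective at every point of the projective line, including infinity. By compactness, (P2) persists under small changes of $\mathcal K,A,\Theta$ with $\operatorname{rank}\Theta\le N-2$. For fixed $W$ it is Zariski open in $(Q,\nu,\theta)$, because projection along the projective line is a closed map.

**Lemma 2.** *Suppose that a regular circuit satisfies (P1), and satisfies (P2) for some complex $Q,\nu,\theta$. Then the conclusion of Proposition 2 holds for it.*

*Proof.* Choose conjugate eigenvectors for conjugate eigenvalues. We work in the real forms on which matrices are real and arrays indexed by eigenvalues are conjugation symmetric.

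Choose $Q$ and $\nu$ generically in these real forms. Then all $\nu_i\ne0$, (P1) applies to $\nu$, and (P2) holds for almost every $\theta$. By (P1), the map $G$ induced by $\ell\Theta$ on $Z/\mathbb R\nu$ can be any real endomorphism. It is therefore stable for a nonempty open set of $\theta$. Pick $\theta$ in this set such that (P2) holds.

Let $Y=\ell^{-1}(\mathbb R\nu)$. On $Y$ we have $\ell=\nu\psi$ for a linear form $\psi$ with kernel $\mathcal K$. Since $G$ is invertible, $\mathcal W=\operatorname{im}\Theta\oplus Y$. Let $\Pi$ be the corresponding projection onto $Y$.

By (P2), $\Pi A|_Y$ has no complex eigenvector in $\ker\psi$. By the Hautus test and the pole placement theorem [15], this implies that $\Pi A|_Y+y\psi$ can be given any real monic characteristic polynomial of degree $\dim Y$, by a choice of $y\in Y$. Put all its eigenvalues in $\operatorname{Re}s<-\sigma$. As all $\nu_i\ne0$, there is a conjugation symmetric array $k$ for which the map $Kz=\sum k_{ij}z_iB_{ij}$ satisfies $K\nu=y$.

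For each $\kappa>0$, the operator $A+K\ell+\kappa\Theta\ell$ has the form of Eq. 8. The operator $\Theta\ell$ vanishes on $Y$ and is similar to $G$ on $\operatorname{im}\Theta$. As $\kappa\to\infty$, therefore, $N-2$ eigenvalues are asymptotic to $\kappa$ times those of $G$. By the Schur complement formula, the others converge to those of $\Pi A|_Y+y\psi$. A large $\kappa$ proves the lemma. ∎

### Adding one weakly connected neuron

We will establish (P2) by induction on $N$. In this subsection $\gamma=0$, $\mu>0$ and $n=N-1\ge2$.

Let $W_0$ be a regular invertible matrix of size $n$, with rate matrix $D_0$. Let $Q_0$ be diagonal, and let $A_0,\mathcal K_0$ be the associated operator and kernel. Take $Q=Q_0\oplus1$ and

$$W_\varepsilon=\begin{pmatrix}W_0&\varepsilon W_0x_*\\ \varepsilon y_*^TW_0&0\end{pmatrix},\qquad u_i^T(x_*-D_0y_*)\ne0\quad(i\le n).$$

Write a perturbation of the last column as $W_0x$, and of the last row as $y^TW_0$. We call $\eta=(x,y)$ the new coordinates. To first order at $W_0\oplus0$, this perturbation leaves the eigenvalues unchanged, and the eigenvectors become

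$$(v_i,\;y^Tv_i),\qquad (u_i,\;u_i^Tx),\qquad v_N=(-x,1),\qquad u_N=(-y,1). \tag{9}$$

In particular, at $W_\varepsilon$ we have $g_{iN}=\varepsilon u_i^T(x_*-D_0y_*)+O(\varepsilon^2)$. The values in Eq. 7 converge as $\varepsilon\to0$. The old values are recovered, $\varphi_{NN}\to1$, and

$$\varphi_{iN}\to\frac{u_i^T[x_*-Q_0y_*+\mu W_0(x_*-y_*)]}{u_i^T(x_*-D_0y_*)},\qquad \varphi_{Ni}\to\frac{u_i^T(x_*-Q_0y_*)}{u_i^T(x_*-D_0y_*)}. \tag{10}$$

With these limits put $\Phi=\sum_{i\le n}\varphi_{iN}E_i$ and $\Psi=\sum_{i\le n}\varphi_{Ni}E_i$. Inserting Eq. 9 into Eq. 2 shows that $A$ converges to the operator

$$(\xi,\eta)\mapsto(A_0\xi+L\eta,\;A_1\eta),$$

where $\xi$ is the perturbation of $W_0$. Here $A_1(x,y)=(x',y')$ is given by

$$\begin{aligned}W_0x'&=\Phi(x-D_0y)+Q_0y-x+\mu W_0(y-x),\\ W_0^Ty'&=\Psi(x-D_0y)+Q_0y-x.\end{aligned} \tag{11}$$

The coupling $L$ comes from the change in the old rates:

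$$L(x,y)=P\sum_{i,j\le n}\varphi_{ij}E_i\operatorname{diag}\big((I-W_0)^{-1}W_0x\big)E_j^T. \tag{12}$$

Finally, $\ell_1,\dots,\ell_n$ converge to the old forms, and $-\ell_N/\varepsilon$ converges to

$$o(x,y)=y_*^TW_0x+y^TW_0x_* .$$

The limits of $\ell_1,\dots,\ell_{n-1},\ell_N/\varepsilon$ are independent. Thus $W_\varepsilon$ is regular for small $\varepsilon\ne0$, and $\mathcal K\to\mathcal K_0\oplus\ker o$.

**Lemma 3.** *For generic $(W_0,Q_0,x_*,y_*)$, no eigenvector of $A_1$ lies in $\ker o$.*

*Proof.* One example suffices. Drop the subscript zero, and put $M=W^{-1}W^T-I$. We may assume the following generic conditions:

- All off-diagonal entries of $W$ are nonzero, $W_{12}\ne W_{21}$, and $\dim\ker(W-W^T)\le1$.
- $M_{11}\ne0$, $r_1\ne1$, and $u_i^Te_1\ne0$ for all $i$.

The second group is satisfied by the weighted cycles of Lemma 1.

Start with $x_*=y_*=e_1$ and $Q=\operatorname{diag}(1,Q_2,\dots,Q_n)$. Then $\Phi=\Psi=0$ by Eq. 10. An eigenvector with eigenvalue $s$ satisfies

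$$(s+\mu)Wx=(sW^T+\mu W)y,\qquad Qy-x=sW^Ty, \tag{13}$$

so $y\ne0$. Its output is $o=(Wx)_1+(W^Ty)_1$. We treat three cases, with $Q_2,\dots,Q_n$ generic.

*Case $s\ne0,-\mu$.* Eliminating $x$ gives

$$(Q-I)y=s\big[W^T+M/(s+\mu)\big]y. \tag{14}$$

Since $M_{11}\ne0=W_{11}$, the first row determines $y_1$ linearly from $y_2,\dots,y_n$, independently of $Q$. Hence $T=\{k\ge2:y_k\ne0\}$ is nonempty. The condition $o=0$ reads

$$\sum_{k\in T}\big[(2s+\mu)W_{k1}+\mu W_{1k}\big]y_k=0 .$$

This nontrivial equation confines $s$ and the projective class of $(y_k)_{k\in T}$ to a set of dimension at most $|T|-1$. Equation 14 expresses the $|T|$ numbers $Q_k$, $k\in T$, as rational functions on that set. There are finitely many $T$, so a generic $Q$ admits no solution with $o=0$.

*Case $s=-\mu$.* Here $(W-W^T)y=0$. If such a $y\neq0$ exists, it is unique up to scale and is not a multiple of $e_1$. As $x=(Q+\mu W^T)y$, the output is $\sum_{k\ge2}W_{1k}y_kQ_k$ plus a constant. It is nonzero for generic $Q$.

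*Case $s=0$.* Equation 13 gives $x=y$ and $Qy=y$, so the kernel is spanned by $(e_1,e_1)$. The eigenvalue zero is algebraically simple. Indeed, suppose that $A_1(x,y)=(e_1,e_1)$. Subtracting the two lines of Eq. 11 gives $\mu(y-x)=-Me_1$. The first row of the second line gives $y_1=x_1$. This contradicts $M_{11}\ne0$.

Now perturb $x_*,y_*$ slightly so that $y_*^TWx_*\ne0$. By Eqs. 10–11, $(x_*,y_*)$ remains in the kernel, and its output $2y_*^TWx_*$ is now nonzero. Zero remains a simple eigenvalue, and the other eigenvalues stay away from it. Their unit eigenvectors keep a nonzero output, by compactness and the first two cases. ∎

**Lemma 4.** *For $\gamma=0$, $\mu>0$ and every $N\ge2$, a generic pair $(W,Q)$ satisfies (P2) for some $\nu,\theta$.*

*Proof.* Let $N=2$, with weights $p=W_{12}$ and $q=W_{21}$. Then $\Theta=0$ and $\mathcal K$ is spanned by $(p,-q)$. Interpolate the four values $\varphi_{ij}$ by a combination of $1,x,y,xy$. The terms $1$ and $xy$ contribute diagonal matrices. Along the curve on which $pq$ is constant, the two components of the drift are therefore

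$$k_1(p+pq)+k_2(q+pq)-\mu p,\qquad k_1(q+pq)+k_2(p+pq)-\mu q,$$

with constants $k_1,k_2$. At a generic fixed point, $k_1-k_2=\mu$ and $k_1+k_2=\mu(p+q)/(p+q+2pq)$. Differentiating along the curve gives

$$A(p,-q)=-\frac{\mu pq(p-q)}{p+q+2pq}\,(1,1).$$

For generic $p,q$ this is not in $\mathcal K$, so (P2) holds.

For the induction step, choose $(W_0,Q_0,x_*,y_*)$ generically, so that Lemmas 1 and 3 and the induction hypothesis apply. Choose $\nu,\theta$ generically, and call the resulting map $\Theta_0$. Then (P2) holds and all $\nu_i\ne0$. By (P1), the image of $\ell\Theta_0$ and the nonzero vector $\ell(W_0)=(\lambda_i)$ together span $Z$. In particular $W_0\notin\operatorname{im}\Theta_0$.

By (P2), each
$$V(s)=(s-A_0)\mathcal K_0+\operatorname{im}\Theta_0$$
is a hyperplane in the old weight space. We claim that these hyperplanes intersect in $\operatorname{im}\Theta_0$. By Kronecker's canonical form [17], a $(k+1)\times k$ pencil that is injective on the whole projective line is equivalent to multiplication by $s-t$, from polynomials in $t$ of degree below $k$ to those of degree at most $k$. Its image consists of the polynomials that vanish at $s$, and these images intersect in zero. This proves the claim. Hence $W_0\notin V(s_0)$ for some $s_0$.

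Extend $\nu$ by $\nu_N=0$. At $\varepsilon=0$, the new terms of Eq. 3 are

$$z_N\sum_{j\le n}\nu_j(\theta_{Nj}B_{Nj}-\theta_{jN}B_{jN})=z_Nb,$$

where $b\in\mathbb C^{2n}$ is an arbitrary vector of new coordinates. The limiting image of $\Theta$ is thus $\operatorname{im}\Theta_0+\mathbb C(w,b)$, for an old vector $w$ that does not depend on $b$. If $o(b)\ne0$, this image has dimension $N-2$ and meets $\mathcal K_0\oplus\ker o$ only in zero.

It remains to exclude nonzero $(\xi,\eta)\in\mathcal K_0\oplus\ker o$ with

$$(s-A_0)\xi-L\eta-tw\in\operatorname{im}\Theta_0,\qquad (s-A_1)\eta=tb$$

for some $s,t\in\mathbb C$. If $t=0$, Lemma 3 gives $\eta=0$, and the induction hypothesis gives $\xi=0$. Otherwise scale so that $t=1$. Then $(s,\eta)$ belongs to the algebraic set

$$\Sigma=\{(s,\eta)\in\mathbb C\times\ker o:\ L\eta+w\in V(s)\}.$$

This is a proper subset of $\mathbb C\times\ker o$. To see this, take $x=W_0^{-1}\mathbf 1$ and choose $y$ such that $\eta_0=(x,y)\in\ker o$, which is possible because $x_*\ne0$. Equations 7 and 12 give $L\eta_0=\mu W_0\notin V(s_0)$. Hence $(s_0,0)$ and $(s_0,\eta_0)$ cannot both lie in $\Sigma$.

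It follows that $\dim\Sigma\le2n-1$. A generic $b\in\mathbb C^{2n}$ is therefore not of the form $(s-A_1)\eta$ with $(s,\eta)\in\Sigma$. For such a $b$, (P2) holds in the limit, and hence for small $\varepsilon\ne0$. This example completes the induction. ∎

### Proofs of Proposition 2 and Theorem 1

Lemmas 1, 2 and 4 prove Proposition 2 for $\gamma=0$. Condition (P2) is also open in $\gamma$. It can therefore be satisfied whenever $(W,\gamma)$ lies outside the zero set of a certain nonzero polynomial. That polynomial vanishes identically in $W$ for only finitely many $\gamma$. This proves Proposition 2.

We next check that, for almost every circuit, the eigenvalue pairs satisfy the hypotheses of Proposition 1. Every spectrum with zero sum occurs in $\mathcal W$, since its companion matrix has zero diagonal. For $N\ge3$ the coordinate forms on $Z$ are pairwise nonproportional, so the products $\lambda_i\lambda_j$, $i\le j$, are generically distinct and nonzero. For $N=2$ the products are $\pm\lambda_1^2$, each attained by two ordered pairs.

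Rescaling $W$ by $t$ multiplies all products by $t^2$. On almost every ray, only countably many circuits therefore have a product in $\mathcal C$. The same argument shows that, for almost every $m$-tuple, different circuits share no product.

Take the data supplied by Proposition 2 for each circuit, and subtract the data of $F_0$. Proposition 1 gives an $F_1\in C_c^\infty(J)$ that realizes the difference and has $\int F_1=-\int F_0$. This proves Theorem 1. ∎

### Proof of Theorem 2

**(a)** Let $d=0$. For $t\ne0$ put $C(t)=\sum c_{\alpha\beta}(t)W^\alpha D(W^T)^\beta$, so that the motif sum is $\int FC$. We have $C(-t)=C(t)^T$ and, as in Eq. 4, $h(\partial)C=WC$ for $t>0$.

Let $\chi_W$ be the characteristic polynomial of $W$. By the Cayley–Hamilton theorem, $\chi_W(h(\partial))C=0$ for $t>0$. Hence

$$C(t)=\sum_{j=0}^{2N-1}C^{(j)}(0+)\,e_j(t;\chi_W)\qquad(t>0),$$

where the $e_j$ are the standard fundamental solutions of this scalar equation. They decay exponentially, because $|h(z)|\ge1$ for $\operatorname{Re}z\ge0$.

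The matrices $C^{(j)}(0+)$ are smooth in $W$. For $j=0,1$ this follows from the series, since $a$ is bounded and Lipschitz. For larger $j$ it follows from $h(\partial)C=WC$. Thus

$$X_F(W)=\Xi\big(W,\eta_F(\chi_W)\big)$$

for a smooth map $\Xi$ that does not depend on $F$. Here $\eta_F(\chi)\in\mathbb R^{4N+1}$ lists $f_0$ and the integrals $\int_0^\infty F(\pm t)e_j(t;\chi)\,dt$, and is smooth in $\chi$.

Suppose that $F$ stabilizes $W$. On perturbations that fix $\chi_W$ to first order, $\partial_W\Xi$ equals the Jacobian of $X_F$, and so is injective. The map

$$(W,\eta)\mapsto\big(\Xi(W,\eta),\chi_W,\eta\big)$$

is therefore an immersion at $(W,\eta_F(\chi_W))$. Near this point it has a Lipschitz inverse on its image. The polynomial $\chi_W$ has $N-1$ free coefficients, so the zero set of $\Xi$ is locally a Lipschitz image of a subset of $\mathbb R^{N-1}\times\mathbb R^{4N+1}=\mathbb R^{5N}$. Countably many such neighborhoods cover all the points in question. Projecting onto $W$ gives $\dim\mathcal S\le5N$.

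**(b)** Let $\mu=0$, and let the circuit $W$ be regular, as almost every circuit is by Lemma 1. If $X_F(W)=0$, the matrix $\sum\varphi_F(\lambda_i,\lambda_j)g_{ij}v_iv_j^T$ differs from $-f_0rr^T-\gamma\mathbf 1\mathbf 1^T$ by a diagonal matrix. It is therefore symmetric. Since $g_{ij}=g_{ji}\ne0$, we obtain $\varphi_F(\lambda_i,\lambda_j)=\varphi_F(\lambda_j,\lambda_i)$.

Along $\mathcal K$ these values are constant to first order. By Eqs. 1–2, the Jacobian thus maps $\mathcal K$ into the symmetric matrices with zero diagonal. Its kernel has dimension at least

$$(N-1)^2-\tfrac12N(N-1)=\tfrac12(N-1)(N-2).\qquad∎$$
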